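\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mf}{\mathbf{f}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\mn}{\mathbf{n}}
\newcommand{\mpo}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Gaussian universality in Bayesian sequential change diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In sequential change diagnosis, the law of a random sequence switches at an
unobserved geometric time to one of $M$ alternatives, and the observer must
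raise an alarm quickly and name the alternative. Suppose that every
post-change density is pointwise within a factor $1\pm\delta$ of the
pre-change density. The minimum Bayes risk is shown to equal that of the
Gaussian mean-shift problem with the same chi-square inner products, up to a
factor that tends to one as $\delta\to0$. The convergence is uniform in the
number of alternatives, their densities and prior probabilities, the rate of
change, and the costs. It is assumed that delay is charged linearly with one
period added, that all false isolations cost the same, and that a false alarm
costs at least as much. The proof rests on a theorem that transfers stopping
rules between the two models with no bound on the horizon or on the number of
decisions. Sequential multi-hypothesis testing with zero--one loss and change
detection with an unknown post-change law are special cases. In addition, a
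single matrix inequality is shown to rank weak sensors, up to the same kind of
factor, in all of these problems.
\end{abstract}

\maketitle

\section{Introduction}

Independent observations $X_1,X_2,\ldots$ have a known density $f_0$ before an
unobserved time $\theta$. From then on they have one of $M$ known densities
$f_1,\ldots,f_M$. The observer must decide when to stop and which alternative
to report, paying for delay, for a false alarm, and for a wrong report. This
is the problem of sequential change diagnosis. Dayanik, Goulding, and Poor
\cite{DGP} gave it a Bayesian formulation. They proved that it is optimal to
stop when the posterior distribution enters one of $M$ convex subsets of the
$M$-dimensional simplex, and they computed these sets in examples with $M=2$
and $M=3$.

In many applications each observation says little and the alternatives are
very numerous. A system of $K$ components can fail in $2^K-1$ ways, and the
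letter frequencies of a source with a large alphabet can drift in
exponentially many directions. Weak observations are customarily replaced by
Gaussian ones. With many alternatives this step needs justification. The
optimal strategy compares a huge number of likelihoods over an unbounded
period, and its errors may be events of extremely small probability. The
central limit theorem says nothing about such events.

Three existing theories bear on the question. The first fixes the alternatives
and lets the error probabilities or the delay cost vanish. The optimal delay
is then governed by Kullback--Leibler numbers; see Lorden \cite{Lorden} for
testing, and Nikiforov \cite{Nikiforov}, Lai \cite{Lai}, Dayanik, Powell, and
Yamazaki \cite{DPY}, and Tartakovsky \cite{Tartakovsky} for diagnosis. Such
formulas cannot hold uniformly in $M$; see Section \ref{sec:scope}. The second
derives Gaussian limits of sequential experiments with weak signals; see Le
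Cam \cite{LeCam}, Araman and Caldentey \cite{AC}, Kuang and Wager \cite{KW},
and Adusumilli \cite{Adusumilli}. These results rest on the convergence of a
fixed number of statistics. The third is Nussbaum's equivalence between
sampling and white noise \cite{Nussbaum}. It allows infinite-dimensional
families, but it concerns a fixed sample size and additive errors, and it
needs smoothness; see Brown and Zhang \cite{BZ} and Ray and Schmidt-Hieber
\cite{RSH}.

In this paper we show that weak signals alone justify the Gaussian model.
Suppose that $|f_i/f_0-1|\le\delta$ for every $i$, that all false isolations
have the same cost $a$, and that a false alarm costs $a_0\ge a$. Let
$R^*(\mf)$ be the minimum Bayes risk, with one period of delay added. Let
$R^*(\mg)$ be the same quantity for Gaussian observations whose mean shifts
have inner products $\int(f_i-f_0)(f_j-f_0)/f_0$. We prove that
\[
  R^*(\mf)/R^*(\mg)\longrightarrow1\qquad\text{as }\delta\to0,
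\]
\emph{uniformly in all the other data of the problem}. The number of
alternatives may grow, and the change rate and delay cost may vanish, at any
speed. The alternatives need not be smooth or separated from each other. To
our knowledge the result is new even for sequential multi-hypothesis testing.

The proof borrows several ideas. We compare models one observation at a time,
as in Trotter's form of Lindeberg's method \cite{Trotter}. We smooth maxima,
as in the high-dimensional central limit theorem of Chernozhukov,
Chetverikov, and Kato \cite{CCK}, whose error grows with the logarithm of the
number of terms. We control third derivatives by second derivatives, as in
Bach's variant of self-concordance \cite{Bach}. We give up a little signal in
exchange for hypercontractivity, as in the invariance principle of Mossel,
O'Donnell, and Oleszkiewicz \cite{MOO}. Two further steps remove all
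dependence on the size of the problem. One is a cone of convex functions that
a smoothed optimality equation preserves with no loss in its constants. The
other is a way of postponing alarms so that, whatever the true change, the
alarm is concentrated on a bounded number of values.

Section \ref{sec:problem} states the problem. In Section \ref{sec:comparison}
we reduce the comparison of two models to an optimal stopping problem and
obtain the transfer theorem. In Section \ref{sec:solution} we use it to prove
the main result, Theorem \ref{T:main}. Section \ref{sec:special} treats
special cases, and Section \ref{sec:scope} discusses the assumptions. The
proofs for Sections \ref{sec:comparison} and \ref{sec:solution} are in the
Appendix.

\section{Problem statement}\label{sec:problem}

A \emph{model} is a family $\mf=(f_0,\ldots,f_M)$ of probability densities on
an arbitrary measure space. Under $\P_{t,i}$ the observations are independent,
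and $X_n$ has density $f_0$ for $n<t$ and $f_i$ for $n\ge t$. Under
$\P_\infty$ they all have density $f_0$. The change time satisfies
$\P\{\theta=t\}=p(1-p)^{t-1}$, $t\ge1$, for some $p\in(0,1)$. The change type
$\mu$ is independent of $\theta$, and $\P\{\mu=i\}=\nu_i>0$. We write $\P_i$
and $\E_i$ for probability and expectation given $\mu=i$.

A \emph{strategy} $\sigma=(\tau,d)$ consists of a stopping time $\tau\ge0$ and
a decision $d\in\{1,\ldots,M\}$ made at time $\tau$. Both may use independent
randomization. Its false alarm probability, error probabilities, and delays
are
\[
  F\triangleq\P\{\tau<\theta\},\qquad
  E_i\triangleq\P_i\{\tau<\theta\text{ or }d\ne i\},\qquad
  D_i\triangleq1+\E_i(\tau-\theta)^+ .
\]
Note that $\P_i\{\tau<\theta\}=F$ for every $i$. Each period of delay costs
$c>0$, a false isolation costs $a\ge0$, and a false alarm costs $a_0\ge a$.
The conditional risks and the minimum Bayes risk are
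\begin{equation}\label{E:risk}
  R_i(\sigma)\triangleq cD_i+aE_i+(a_0-a)F,\qquad
  R^*(\mf)\triangleq\inf_\sigma\sum_{i=1}^M\nu_iR_i(\sigma).
\end{equation}
Randomization does not lower the infimum. Hence $R^*(\mf)$ is $c$ plus the
minimum Bayes risk of \cite{DGP} for $p_0=0$, $a_{0j}=a_0$, and $a_{ij}=a$ for
$i\ne j$. The added constant does not affect which strategies are optimal.

\begin{definition}
The model $\mf$ is \emph{$\delta$-weak} if $|f_i-f_0|\le\delta f_0$ for every
$i$. Its \emph{Gram matrix} is
\[
  \Sigma_{ij}\triangleq\int\frac{(f_i-f_0)(f_j-f_0)}{f_0},\qquad 1\le i,j\le M.
\]
Its \emph{Gaussian counterpart} $\mg$ consists of the laws $N(\gamma_i,I)$ on
$\R^M$, where $\gamma_0=0$ and $\langle\gamma_i,\gamma_j\rangle=\Sigma_{ij}$.
\end{definition}

The problem is to compare $R^*(\mf)$ with $R^*(\mg)$. From now on $\mf$ is
$\delta$-weak. The phrase ``for small $\delta$'' means for all $\delta$ below
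a threshold that depends only on the auxiliary numbers in the statement,
denoted by $s,s',\beta,\eta,\eps,\lambda$. The threshold never depends on $M$,
the densities, $\nu$, $p$, the costs, or the strategy under consideration.

\section{Comparison of models and formulation as an optimal stopping problem}
\label{sec:comparison}

In this section we allow procedures that may never stop. A \emph{rule} is a
randomized stopping time $\tau\le\infty$ together with a label chosen from
some finite set when $\tau<\infty$. The rule raises the \emph{alarm}
$\alpha=(n,j)$ if it stops at time $n$ with label $j$. We write
$q_\omega(\alpha)$ for the probability of this event under $\P_\omega$, where
$\omega$ is a pair $(t,i)$ or $\infty$.

We need three auxiliary models. For $0<s\le1$, the \emph{thinned} model
$\mm_s$ delivers each observation of $\mm$ independently with probability $s$,
and otherwise shows a blank. The model $\mpo(s)$ delivers in each period a
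Poisson number, with mean $s$, of independent draws from the current density
of $\mf$. The model $\mn(s)$ consists of the laws $N(\sqrt s\,\gamma_i,I)$.

Fix $\beta\ge2$ and a finite set $\Omega$. For a positive function $U$ on
$(0,\infty)^\Omega$, a point $x$, and a direction $v$, let $U_k$ be the $k$th
derivative of $t\mapsto U(x+tv)$ at zero, divided by $U(x)$. Let $\K$ consist
of the zero function and all positive $C^3$ functions that are bounded by a
linear function and satisfy
\begin{equation}\label{E:cone}
  U_2+(\beta-1)U_1^2\le16\beta^2(\beta-1),\qquad
  |U_3|+U_2^2\le128\beta^3U_2
\end{equation}
whenever $|v_\omega|\le x_\omega$ for all $\omega$. These functions are
convex.

Consider a model with likelihood ratios $\Lambda_0=1,\Lambda_1,\ldots,\Lambda_M>0$
relative to its pre-change law, and a map $k:\Omega\to\{0,\ldots,M\}$. Put
\[
  (\T U)(x)\triangleq
  \E_\infty U\bigl((x_\omega\Lambda_{k(\omega)})_{\omega\in\Omega}\bigr).
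\]
This is an unnormalized form of the operator that is shown in \cite[Lemma
4.8]{DGP} to preserve concavity. The next lemma is a quantitative analogue of
that fact.

\begin{lemma}\label{L:cone}
\begin{itemize}
\item[(a)] If $G,U\in\K$, then $\T U\in\K$ and
  $(G^\beta+U^\beta)^{1/\beta}\in\K$.
\item[(b)] If $z^+$ and $z^-$ are linear functions with nonnegative
  coefficients, then some $G\in\K$ satisfies
  $(z^+-z^-)^+\le G\le(z^+-z^-)^++2z^+/\beta$.
\end{itemize}
\end{lemma}

Write $\mm'\succeq\mm$ if the operators of the two models satisfy
$\T'U\ge\T U$ for all $\Omega$, $k$, and $U\in\K$. This relation survives
thinning of both models at the same rate.

\begin{lemma}\label{L:order}
Let $0<s<s'$. For small $\delta$ we have $\mpo(s')\succeq\mn(s)$ and
$\mn(s')\succeq\mpo(s)$.
\end{lemma}

A linear functional of the alarm probabilities is the expected reward in an
optimal stopping problem. By Lemma \ref{L:cone}, a smoothed version of its
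value function stays in $\K$ however long the horizon is. The smoothing error
involves only the positive coefficients of the functional. A separation
argument, of the kind used in the comparison of experiments \cite{Torgersen},
then gives the following.

\begin{proposition}\label{P:box}
If $\mm'\succeq\mm$, then for every rule for $\mm$ there is a rule for $\mm'$
whose alarm probabilities satisfy
$q_\omega(\alpha)-4/\beta\le q'_\omega(\alpha)\le q_\omega(\alpha)$ for all
$\omega$ and $\alpha$.
\end{proposition}

A rule for $\mm_s$ can be run in $\mm_{s'}$, $s'>s$, by discarding
observations at random. The surplus observations can be used to screen its
alarms.

\begin{proposition}[Confirmation]\label{P:confirm}
Let $0<s<s'\le1$ and $\eta\in(0,1)$. There are $\kappa>0$ and $H\ge1$,
depending only on $s,s',\eta$, such that the following holds for small
$\delta$ and $\mm\in\{\mf,\mg\}$. When a rule for $\mm_s$ is run in
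$\mm_{s'}$, each alarm can be confirmed or withdrawn at the moment it is
raised, in such a way that for all $\omega$ and $\alpha$
\[
  \P_\omega\{\alpha\text{ is raised and withdrawn}\}\le\eta,\qquad
  \P_\omega\{\alpha\text{ is raised and confirmed}\}
  \le Hq_\omega(\alpha)^{1+\kappa}.
\]
\end{proposition}

\begin{theorem}[Transfer]\label{T:transfer}
Let $0<s<s'\le1$ and $\eta\in(0,1)$. For small $\delta$ and
$\mm,\mm'\in\{\mf,\mg\}$, every rule for $\mm_s$ has a counterpart for
$\mm'_{s'}$ such that
\[
  q_\omega(\alpha)-\eta\le q'_\omega(\alpha)\le q_\omega(\alpha)
  \qquad\text{for all $\omega$ and $\alpha$.}
\]
\end{theorem}

The upper bound has no error term, so no kind of mistake becomes more likely,
however rare it is. On the other hand, every alarm of probability below $\eta$
may be lost. These alarms may together carry most of the probability, and the
new rule may then fail to stop. The next section deals with this difficulty.

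\section{Solution via postponement of alarms}\label{sec:solution}

\subsection{The time scales of a strategy}

Theorem \ref{T:transfer} requires a small surplus of observations. It can be
bought at a small relative cost.

\begin{lemma}\label{L:thin}
For every model $\mm$, every $s\in(0,1]$, and every strategy $\sigma$ for
$\mm$, there is a strategy $\tilde\sigma$ for $\mm_s$ with
$R_i(\tilde\sigma)\le s^{-2}R_i(\sigma)$ for all $i$.
\end{lemma}

Until Theorem \ref{T:main}, fix $\eps\in(0,1/12]$, models
$\mm,\mm'\in\{\mf,\mg\}$, and a strategy $\sigma=(\tau,d)$ for $\mm_{1-\eps}$
with finite delays $D_i$ and $F\le1-\eps$. Since $\tau$ is finite, we have
$F=\E_\infty(1-p)^\tau>0$. Define
\[
  r_i\triangleq D_i+\frac{aE_i}c,\qquad A\triangleq\frac a{\eps c},\qquad
  \phi(L)\triangleq F\bigl((1-p)^{-L}-1\bigr),
\]
and let $L_*>0$ solve $\phi(L_*)=1$. The number $r_i$ is the time scale of
type $i$, and $cr_i\le R_i(\sigma)$. After a delay of $A$ the cost of a false
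isolation is negligible. On scales well below $L_*$, an alarm is unlikely to
fall near $\theta$ by chance. Indeed, summing over the values of $\tau$ gives,
for integers $L\ge0$,
\begin{equation}\label{E:near}
  \sum_t\P\{\theta=t\}\,\P_\infty\{t\le\tau<t+L\}\le\phi(L),\qquad
  \sum_t\P\{\theta=t\}\,\P_\infty\{t-L\le\tau<t\}\le\phi(L).
\end{equation}
The second bound extends to real $L$ by monotonicity. By convexity,
$\phi(L)\le L/L_*$ for $L\le L_*$.

We build a strategy for $\mm'$ from three parts. They run in parallel on the
same observations and use independent randomization.

\subsection{A safety net}

The first part is slower than $\sigma$ by a bounded factor, but it always
stops and it adds very few errors. It detects the change at a time $\zeta$ and
then tries to identify it. Like the window rules below, it uses blocks of
recent observations, in the spirit of the window-limited rules of Lai
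\cite{Lai}.

\begin{lemma}\label{L:net}
There is $C=C(\eps)\ge1$ with the following property. For small $\delta$ there
are a stopping time $\zeta\le\lceil L_*/\eps^2\rceil$ and a strategy
$(\tau^\circ,d^\circ)$ for $\mm'$, with $\zeta\le\tau^\circ\le\zeta+A$, such
that for every $i$:
\begin{itemize}
\item[(a)] $\P_i\{\zeta<\theta\}\le2\eps^2F$;
\item[(b)] the variable
  $Y\triangleq(1+\tau^\circ-\theta)\mathbf 1_{\{\zeta\ge\theta\}}$ satisfies
  $\E_iY^2\le Cr_i^2$;
\item[(c)] if $E_i\le1-\eps$, then
  $\P_i\{\zeta\ge\theta,\ d^\circ\ne i,\ Y\le A\}\le\eps E_i$.
\end{itemize}
\end{lemma}

In particular, $\tau^\circ\le N\triangleq\lceil L_*/\eps^2\rceil+A$.

\subsection{A cascade of postponed alarms}

The second part imitates $\sigma$ itself. Alarms that are too unlikely to
survive the transfer are first collected on coarser grids. Fix
$\eta,\lambda\in(0,1)$ and write $[x]\triangleq\lfloor x\rfloor+1$. The
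\emph{cascade} is the following rule for $\mm_{1-\eps/3}$.
\begin{enumerate}
\item Run $\sigma$ and postpone its alarm, keeping the label $d$, to the first
  multiple $n_1\ge\tau$ of $[\eps\min(r_d,a/c)]$. Apply Proposition
  \ref{P:confirm} with rates $1-\eps$ and $1-2\eps/3$. Stop if the alarm is
  confirmed.
\item Otherwise raise an alarm with a dummy label at the first multiple
  $n_2\ge n_1+[\eps a/c]-1$ of $[\eps a/c]$. Apply Proposition
  \ref{P:confirm} to these new alarms, with rates $1-2\eps/3$ and $1-\eps/3$.
  Stop if the alarm is confirmed.
\item Otherwise stop, with a second dummy label, at the first multiple
  $n_3\ge n_2$ of $[\lambda L_*]$.
\end{enumerate}
Whenever these times are reached, they satisfy
\begin{equation}\label{E:lags}
  n_1-\tau\le\eps\min(r_d,a/c),\qquad n_2-\tau\le3\eps a/c,\qquad
  n_3-n_2\le\lambda L_*.
\end{equation}

\begin{lemma}\label{L:cascade}
For small $\delta$ there is a rule $\sigma^\flat$ for $\mm'$ with the
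following property. Under each $\P_{t,i}$ it can be coupled with a run of the
cascade so that it raises either the same alarm or no alarm. The event that
the cascade stops by time $N$ while $\sigma^\flat$ raises no alarm, which we
call a \emph{failure}, has probability at most $\eta$.
\end{lemma}

\subsection{Window rules}

The cascade may be too slow for types with $a/c\ll r_i\ll L_*$. For these
types only the time of the alarm matters, and the third part supplies it. Put
\[
  K\triangleq C/\eps^2,\qquad\vartheta\triangleq\eps/K,\qquad
  S(w)\triangleq\P_\infty\{\tau>w\},
\]
and let $m$ be the least power of two with $m\ge2K/(\eps\vartheta)$.

For each power of two $W\le m\lambda L_*$, divide time into windows $(w,w+W]$,
$w=0,W,2W,\ldots$. \emph{Retain} a window if $S(w)>0$ and
\[
  \P_\infty\{\tau\le w+W\mid\tau>w\}\le\phi(W)/\vartheta.
\]
In a retained window, simulate a pre-change history of $\sigma$ conditioned on
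$\tau>w$, and continue it with the observations of the window. If $\sigma$
stops inside the window, raise an alarm at the first multiple of
$\max(W/m,1)$ at or after $\tau$, ignoring the label. This rule has at most
$m$ alarms. Apply Proposition \ref{P:confirm} with rates $1-\eps$ and
$1-2\eps/3$, discard the withdrawn alarms, and transfer the result to $\mm'$
by Theorem \ref{T:transfer}. Both steps use the tolerance $\eta$, and both
count time from the start of the window. The resulting \emph{window rule}
therefore uses only the observations in its window.

\begin{lemma}\label{L:windows}
If $\lambda$ is small enough in terms of $\eps$ and $\eta$, then for small
$\delta$ the probability that some window rule raises an alarm before $\theta$
is at most $\eps F$.
\end{lemma}

\subsection{The main theorem}

Let $\sigma'$ stop at the earliest of the following times: $\tau^\circ$, the
alarm of $\sigma^\flat$, and $\lfloor A\rfloor$ periods after the first alarm
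of a window rule. It reports the type proposed by the part that stopped it, or
an arbitrary type if none is proposed. This strategy proves our main result.

\begin{theorem}\label{T:main}
For every $\eps>0$ there is $\delta(\eps)>0$ with the following property. Let
$M\ge1$, let $\mf$ be $\delta(\eps)$-weak with Gaussian counterpart $\mg$, and
let $p\in(0,1)$, $c>0$, and $a_0\ge a\ge0$.
\begin{itemize}
\item[(a)] For every strategy $\sigma$ with finite delays in either model,
  there is a strategy $\sigma'$ in the other such that
  $R_i(\sigma')\le(1+\eps)R_i(\sigma)$ for every $i$.
\item[(b)] For every prior $\nu$, we have
  $(1+\eps)^{-1}\le R^*(\mf)/R^*(\mg)\le1+\eps$.
\end{itemize}
\end{theorem}

\section{Special cases and examples}\label{sec:special}

\subsection{Change detection with an unknown post-change law}

For $a=0$ and $a_0=1$, the risk \eqref{E:risk} is $c$ plus Shiryaev's
criterion $\P\{\tau<\theta\}+c\,\E(\tau-\theta)^+$ \cite{Shiryaev}. The
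post-change law is drawn from an arbitrary prior on an arbitrarily large
$\delta$-weak family. Theorem \ref{T:main} applies however rare the change is,
and even if some alternatives are much harder to detect than others.

\subsection{Sequential multi-hypothesis testing}

Suppose that every observation has density $f_\mu$, so that $f_0$ serves only
as a reference. Let $B(\mf)$ be the infimum of $c\,\E\tau+a\,\P\{d\ne\mu\}$.
Here no constant is added to the risk.

\begin{corollary}
If $\mf$ is $\delta(\eps)$-weak, then
$(1+\eps)^{-1}B(\mg)\le B(\mf)\le(1+\eps)B(\mg)$ for all $M$, $\nu$, $c$, and
$a$.
\end{corollary}

\begin{proof}
Take $a_0=a$ and let $p\uparrow1$ with everything else fixed. The risk of a
strategy truncated at time $n$ differs from its risk for $\theta\equiv1$ by at
most $(a+cn)(1-p)$. Truncation raises the minimum risk by at most
$(a^2/c+a/p)/n$ \cite[Proposition 4.10]{DGP}. Hence $R^*$ converges, in either
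model, to its value for $\theta\equiv1$. That value is
$B_1\triangleq\inf_{\tau\ge1}(c\,\E\tau+a\,\P\{d\ne\mu\})$. Theorem
\ref{T:main}(b) passes to the limit, and $B=\min\{B_1,a(1-\max_i\nu_i)\}$.
\end{proof}

\subsection{Ranking weak sensors}

Gaussian shift experiments are ordered by their Gram matrices \cite{HT}. This
order now extends, approximately, to all weak models. For rankings of fixed
experiments under sequential sampling in terms of Kullback--Leibler numbers,
see Li and Liu \cite{LL}.

\begin{corollary}
Let $\mf$ and $\mf'$ be $\delta(\eps)$-weak, possibly on different spaces. If
$\Sigma-\Sigma'$ is positive semidefinite, then
$R^*(\mf)\le(1+\eps)^2R^*(\mf')$ for all $\nu$, $p$, $c$, and $a_0\ge a$.
\end{corollary}

\begin{proof}
The assumption gives a linear contraction $Q$ with $Q\gamma_i=\gamma_i'$ for
all $i$. With $Z$ an independent standard Gaussian vector, the map
$X\mapsto QX+(I-QQ^{\top})^{1/2}Z$ turns $\mg$ into $\mg'$. Thus
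$R^*(\mg)\le R^*(\mg')$. Apply Theorem \ref{T:main} twice.
\end{proof}

\subsection{Component failures in a system with suspended animation}

In the system of \cite[Section 5.5]{DGP}, $k$ components have independent
geometric lifetimes, and the change type is the set $I$ of components that
fail first. Suppose that in each period one component is polled uniformly at
random, and we see its index and its reading. The reading has density $h_0$ if
the component works and $h_1$ if it has failed, where
$|h_1-h_0|\le\delta h_0$. This model is $\delta$-weak for every $k$, and
\[
  \Sigma_{IJ}=\frac{|I\cap J|}k\,\chi^2,\qquad
  \chi^2\triangleq\int\frac{(h_1-h_0)^2}{h_0}.
\]
Its counterpart observes $k$ independent Gaussian channels at once, and a
failed component shifts its channel by $\sqrt{\chi^2/k}$. So, up to a factor
that tends to one as $\delta\to0$, the risk of identifying one of the $2^k-1$
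failure sets depends on the sensor only through $\chi^2$. This holds uniformly
in the number of components and in their failure rates.

\section{On the scope of the approximation}\label{sec:scope}

Approximate knowledge of the Kullback--Leibler numbers cannot replace the Gram
matrix. Take $a=0$, $a_0=1$, $c=\sqrt p$, and uniform $\nu$. With orthonormal
vectors $e_0,\ldots,e_M$, compare the Gaussian models with shifts $\delta e_i$
and $\delta(\sqrt{1-\eta}\,e_i+\sqrt\eta\,e_0)$. Their Kullback--Leibler
numbers agree within a factor $1-\eta$. Let $M\to\infty$ and then $p\to0$. In
the first model, the law of large numbers makes every fixed number of
observations uninformative about $\theta$, and the risk tends to one. In the
second, monitoring the coordinate $e_0$ alone makes the risk tend to zero.

Theorem \ref{T:main} does not cover arbitrary loss matrices, a general atom of
$\theta$ at zero, or signals that are weak only in mean square. The
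transferred rules come from a separation argument and are not given by an
algorithm. Finally, the proof yields a very small $\delta(\eps)$, and the true
rate of convergence remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{L:cone}}

Put $b=\beta-1$. By \eqref{E:cone}, $|U_1|\le4\beta$, $0\le U_2\le16\beta^3$,
and $U_3$ is bounded. These bounds and the linear bound on $U$ justify
differentiating $\T U$ three times under the expectation. The inequalities
\eqref{E:cone} are unchanged when the coordinates are rescaled. After
multiplication by $U(x)$, they are convex constraints on $U(x)$ and its
derivatives, because $(y,z)\mapsto y^2/z$ is convex. Jensen's inequality gives
$\T U\in\K$.

Next let $G,U$ be positive and $W=(G^\beta+U^\beta)^{1/\beta}$. Set
\[
  s=(G/W)^\beta,\qquad\Delta=G_1-U_1,\qquad y=sG_2+(1-s)U_2,\qquad
  z=bs(1-s)\Delta^2.
\]
The derivative of $s$ in the direction $v$ is $\beta s(1-s)\Delta$, and
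differentiation gives
\begin{equation}\label{E:derivatives}
\begin{aligned}
  W_1&=sG_1+(1-s)U_1,\qquad W_2=y+z,\\
  W_3&=sG_3+(1-s)U_3+3bs(1-s)\Delta(G_2-U_2)\\
     &\qquad+z\bigl[\beta(1-2s)\Delta-(2-s)G_1-(1+s)U_1\bigr].
\end{aligned}
\end{equation}
Thus $W_2+bW_1^2=s(G_2+bG_1^2)+(1-s)(U_2+bU_1^2)$, which proves the first
inequality in \eqref{E:cone}. For the second, use
$sG_2^2+(1-s)U_2^2=y^2+s(1-s)(G_2-U_2)^2$ and $2y+z\le2W_2\le32\beta^3$:
\begin{align*}
  |W_3|+W_2^2&\le128\beta^3y
   +s(1-s)\bigl[3b|\Delta||G_2-U_2|-(G_2-U_2)^2\bigr]\\
   &\qquad+z(8\beta^2+12\beta+32\beta^3)\\
  &\le128\beta^3y+z\bigl(\tfrac94b+8\beta^2+12\beta+32\beta^3\bigr)
   \le128\beta^3W_2.
\end{align*}

In part (b), take $G=z^+$ if either linear function vanishes identically.
Otherwise put $W=((z^+)^\beta+(z^-)^\beta)^{1/\beta}$ and
$G=W-z^-+z^+/\beta$. The stated bounds follow from
$0\le W-\max(z^+,z^-)\le z^+/\beta$. Apply \eqref{E:derivatives} to the pair
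$z^+,z^-$, for which $|z^\pm_1|\le1$. Both $sW$ and $W-z^-$ lie in $[0,z^+]$.
So the unnormalized derivatives of $G$ satisfy
\[
  |G'|\le3z^+,\qquad0\le G''\le4bz^+,\qquad|G'''|\le(2\beta+3)G''.
\]
Since $G\ge z^+/\beta$, we get $|G_1|\le3\beta$ and $G_2\le4b\beta$, and
\eqref{E:cone} follows. \qed

\subsection{Proof of Lemma \ref{L:order}}

Let $\xi$ be a centered random vector with $|\xi_\omega|\le\delta'\le1/2$. Put
$u(t)=U(x+tx\xi)$, with products taken coordinatewise. By \eqref{E:cone},
$|u'''|\le256\beta^3\delta'u''$ on $[0,1]$. Gronwall's inequality and Taylor's
formula show that $\E U(x+x\xi)-U(x)$ lies between the two numbers
\begin{equation}\label{E:taylor}
  \frac12\,e^{\pm256\beta^3\delta'}\sum_{\omega,\omega'}x_\omega x_{\omega'}\,
  \partial_\omega\partial_{\omega'}U(x)\,\E[\xi_\omega\xi_{\omega'}]\ \ge\ 0.
\end{equation}

For large $l$, consider two small experiments. One delivers a draw from $\mf$
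with probability $s/l$ and a blank otherwise. The other has the densities
$f_0+\sqrt{s/l}\,(f_i-f_0)$. Both have Gram matrix $s\Sigma/l$. The first has
$\delta'=\delta$, and the second has $\delta'\to0$ as $l\to\infty$. Suppose
that $e^{256\beta^3\delta}<s'/s$. By \eqref{E:taylor}, for large $l$ either
experiment at parameter $s'$ dominates the other at parameter $s$ in the order
$\succeq$. The operators are monotone and preserve $\K$, so the same holds for
their $l$th powers.

The product of $l$ independent likelihood ratio vectors converges in law to
the likelihood ratio vector of $\mpo(s)$ in the first case. By the central
limit theorem, it converges to that of $\mn(s)$ in the second. All coordinates
are nonnegative and have mean one, also in the limit, so they are uniformly
integrable. Since $U$ is continuous and linearly bounded, the inequalities
pass to the limit. \qed

\subsection{Proof of Proposition \ref{P:box}}

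Identify a rule with the conditional probabilities
$\varphi_{(n,j)}(X_1,\ldots,X_n)\ge0$ of its alarms, whose sum is at most one.
The rules form a convex set that is compact in the product of the weak-star
topologies, and the alarm probabilities are continuous on it. It therefore
suffices to treat the alarms up to a finite time $\bar n$. Only the finitely
many parameters $\Omega=\{(t,i):t\le\bar n\}\cup\{\infty\}$ then matter.

If the claim fails, strict separation gives coefficients $z_{\omega\alpha}$
such that
\begin{equation}\label{E:separate}
  \max_{q'}\sum z_{\omega\alpha}q'_\omega(\alpha)<
  \sum z_{\omega\alpha}q_\omega(\alpha)-\frac4\beta\sum z_{\omega\alpha}^+ ,
\end{equation}
where the maximum is over the rules for $\mm'$. Put
$z_\alpha^\pm(x)=\sum_\omega z^\pm_{\omega\alpha}x_\omega$. Let $\T_n$ be the
operator of $\mm$ with $k(t,i)=i$ for $t\le n$ and $k=0$ otherwise. The best
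value of the functional in $\mm$ is $V_0(\mathbf 1)$, where $V_{\bar n+1}=0$
and
\[
  V_n=\max\Bigl\{\max_j\,(z^+_{(n,j)}-z^-_{(n,j)})^+,\ \T_{n+1}V_{n+1}\Bigr\}.
\]
Define $\T_n'$ and $V_n'$ in the same way for $\mm'$. Take $G_\alpha$ from
Lemma \ref{L:cone}(b), and set $U^{(\bar n+1)}=0$ and
\[
  (U^{(n)})^\beta=\sum_jG_{(n,j)}^\beta+\bigl(\T_{n+1}U^{(n+1)}\bigr)^\beta .
\]
Then $U^{(n)}\in\K$ and $U^{(n)}\ge V_n$.

Let $Z_n$ be the sum of $z_\alpha^+$ over the alarms at times $\ge n$. It is
linear, so all the operators fix it. Put $\bar V_n=V_n'+2Z_n/\beta$. We claim
that
\begin{equation}\label{E:induction}
  (U^{(n)})^\beta\le2Z_n\bar V_n^{\beta-1}.
\end{equation}
For an alarm $\alpha$ at time $n$, we have $G_\alpha\le\bar V_n$ and
$G_\alpha\le2z_\alpha^+$. Hence
$G_\alpha^\beta\le2z_\alpha^+\bar V_n^{\beta-1}$. If \eqref{E:induction} holds
at $n+1$, then $\mm'\succeq\mm$ and H\"older's inequality give
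\[
  \bigl(\T_{n+1}U^{(n+1)}\bigr)^\beta\le\bigl(\T'_{n+1}U^{(n+1)}\bigr)^\beta
  \le2Z_{n+1}(\T'_{n+1}\bar V_{n+1})^{\beta-1}\le2Z_{n+1}\bar V_n^{\beta-1}.
\]
Adding these bounds proves \eqref{E:induction}. Young's inequality now yields
$V_0\le U^{(0)}\le V_0'+4Z_0/\beta$. At $x=\mathbf 1$ this contradicts
\eqref{E:separate}. \qed

\subsection{Proofs of Proposition \ref{P:confirm} and Theorem \ref{T:transfer}}

Say that a model \emph{imitates} another within $\eta$ if every rule for the
latter has a counterpart for the former such that
\begin{equation}\label{E:imitate}
  q_\omega(\alpha)-\eta\le q'_\omega(\alpha)\le(1+\eta)\,q_\omega(\alpha)^{1-\eta}
  \qquad\text{for all $\omega$ and $\alpha$.}
\end{equation}
Two successive imitations within $\eta\le1/3$ give one within $3\eta$. The
next lemma uses Poissonization; see \cite{LZ} for its role with fixed samples.

\begin{lemma}\label{L:imitate}
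Let $0<s<s'\le1$ and $\eta\in(0,1)$. For small $\delta$, each of $\mf_{s'}$,
$\mg_{s'}$, $\mn(s')$ imitates each of $\mf_s$, $\mg_s$, $\mn(s)$ within
$\eta$.
\end{lemma}

\begin{proof}
A \emph{batch model} delivers i.i.d.\ numbers of draws from $\mf$ in
successive periods. The model $\mf_s$ is one. By Lemma \ref{L:order} and
Proposition \ref{P:box}, the models $\mn(s)$ and $\mg_s$ imitate, and are
imitated by, Poisson or thinned Poisson batch models with mean batch size as
close to $s$ as we wish. It remains to show, for two fixed laws of these
kinds, that batch sizes $b_n'$ imitate batch sizes $b_n$ when
$\E b_1'>\E b_1$.

Keep a stack that initially holds an unlimited supply of simulated draws from
$f_0$. In period $n$, push the $b_n'$ real draws, simulate $b_n$, and pass the
top $b_n$ draws to the given rule. Condition on both sequences of sizes. Under
$\P_{t,i}$ the draws passed are independent. They have the correct densities,
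except for those that were on the stack before period $t$ and are passed in
period $t$ or later. These have density $f_0$ instead of $f_i$, and their
number is at most
\[
  J=\sup_{n\ge t-1}\sum_{l=t}^n(b_l-b_l').
\]
This is the maximum of a random walk with negative drift and finite
exponential moments. It has an exponential tail, and its law depends only on
the two batch laws.

Let $\bar q\in[0,1]$ be the probability of $\alpha$ in the imitated model
given $(b_n)$, so that $\E\bar q=q$. Then
\[
  q-\delta\,\E J\le\E[(1+\delta)^{-J}\bar q]\le q'\le\E[(1-\delta)^{-J}\bar q]
  \le\bigl(\E(1-\delta)^{-J/\eta}\bigr)^\eta q^{1-\eta}.
\]
This gives \eqref{E:imitate} for small $\delta$. Under $\P_\infty$ the
simulation is exact.
\end{proof}

We use the hypercontractive inequalities of Nelson \cite{Nelson} and Borell
\cite{Borell} in their two-function form; see also \cite{MORSS}. Let $X,X'$ be
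jointly Gaussian standard vectors with cross-covariance $\varrho I$,
$0<\varrho<1$. For nonnegative $\varphi$ and $\chi$, the expectation
$\E[\varphi(X)\chi(X')]$ lies between
$\|\varphi\|_{1-\varrho}\|\chi\|_{1-\varrho}$ and
$\|\varphi\|_{1+\varrho}\|\chi\|_{1+\varrho}$. For functions with values in
$[0,1]$ it follows that
\begin{equation}\label{E:hyper}
  (\E\varphi\,\E\chi)^{1/(1-\varrho)}\le\E[\varphi(X)\chi(X')]
  \le(\E\varphi\,\E\chi)^{1/(1+\varrho)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:confirm}]
Fix $s<s_1<s_2<s'$. Put $\varrho=\sqrt{s_1/s_2}$ and
$1+\kappa=\varrho^{-1/2}$, and define $h$ by $h^{1-\varrho}=\eta^2/4$. Choose
$\eta'\in(0,\eta/2]$ with $(1-\eta')^2/\varrho\ge1+\kappa$.

We treat each alarm $\alpha=(n,j)$ separately. Imitate it in $\mn(s_1)$ within
$\eta'$. This gives a randomized test $\varphi$ of the first $n$ observations,
with acceptance probability $q_1\in[q-\eta',2q^{1-\eta'}]$ under each
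$\omega$. Let $X'$ be the first $n$ observations of $\mn(s_2)$, and let $Z$ be
an independent standard Gaussian vector. Then
$X=\varrho X'+\sqrt{1-\varrho^2}\,Z$ follows $\mn(s_1)$. The event
$\Gamma=\{\E[\varphi(X)\mid X']\ge h\}$ is defined without reference to
$\omega$. Center $X$ and $X'$ under $\P_\omega$, and apply \eqref{E:hyper} to
the indicators of $\Gamma$ and of its complement. We obtain
\[
  \P_\omega(\Gamma)\le h^{-(1+\varrho)/\varrho}q_1^{1/\varrho},\qquad
  q_1\,\P_\omega(\Gamma^c)\le h^{1-\varrho}=\eta^2/4 .
\]
Imitate the test $\Gamma$ in $\mm_{s'}$ within $\eta'$, and confirm $\alpha$
when this last test accepts. It accepts with probability at most
$Hq^{1+\kappa}$, where $H$ depends only on $\varrho$ and $\eta$. If
$q\ge\eta$, then $q_1\ge\eta/2$, so it rejects with probability at most
$\eta/2+\eta'\le\eta$. If $q<\eta$, the bound on withdrawal is trivial.
\end{proof}

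\begin{proof}[Proof of Theorem \ref{T:transfer}]
Apply Proposition \ref{P:confirm} with rates $s$ and $(s+s')/2$ and tolerance
$\eta/3$, and discard the withdrawn alarms. The new probabilities lie between
$q-\eta/3$ and $\min(q,Hq^{1+\kappa})$. This minimum is at most
$H^xq^{1+\kappa x}$ for every $x\in[0,1]$. Imitate the new rule in $\mm'_{s'}$
within a small $\eta'$, and take $x$ with $(1+\kappa x)(1-\eta')=1$. The
resulting probabilities lie between $q-\eta/3-\eta'$ and $(1+\eta')H^xq$.
Choose $\eta'\le\eta/3$ so small that $(1+\eta')H^x\le1+\eta/3$. Finally, use
this rule with probability $(1+\eta/3)^{-1}$, and otherwise never stop.
\end{proof}

\subsection{Proof of Lemma \ref{L:thin}}

Run $\sigma$ on the delivered observations. The index $\theta'$ of the first
post-change delivery is geometric with parameter
$p/(p+s(1-p))\in[p,p/s]$. Hence $\P\{\theta'=t\}\le\P\{\theta=t\}/s$ for every
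$t$. So $F$, $E_i$, and the delay counted in deliveries grow by at most the
factor $1/s$.

The wait from $\theta$ to the first post-change delivery has mean $1/s-1$, and
each later gap has mean $1/s$. These waits are independent of $\theta'$ and of
the delivered values. The new value of $D_i$ is therefore at most
$s^{-1}(1+\E_i(\tau-\theta')^+)\le s^{-2}D_i$. \qed

\subsection{Proof of Lemma \ref{L:net}}

\emph{Detection.} Test a block of $L$ observations as follows. Draw $t$ from
the law of $\theta$, simulate $t-1$ pre-change observations, append the block,
and accept if $t\le\tau<t+L$. By \eqref{E:near}, a pre-change block is
accepted with probability at most $\phi(L)$. If $L\ge2D_i/\eps$, a block of
type $i$ is accepted with probability at least $1-F-D_i/L\ge\eps/2$. Theorem
\ref{T:transfer} gives a test in $\mm'$ with the bounds $\phi(L)$ and
$\eps/4$.

For each power of two $L\le\eps^2L_*$, divide time into stretches of length
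$2L$. Signal at the end of a stretch if both of its halves are accepted. Let
$\zeta$ be the time of the first signal, or $\lceil L_*/\eps^2\rceil$ if that
is earlier. A signal at scale $L$ precedes $\theta$ with probability at most
\[
  \phi(L)^2\sum_{l\ge1}(1-p)^{2Ll}=\frac{F\phi(L)^2}{\phi(2L)}
  \le\frac{F\phi(L)}2\le\frac{FL}{2L_*}.
\]
These bounds sum to at most $\eps^2F$. The deadline precedes $\theta$ with
probability at most $(1+1/F)^{-1/\eps^2}\le\eps^2F$. This proves (a).

If $4D_i/\eps\le\eps^2L_*$, then one of the scales lies in
$[2D_i/\eps,4D_i/\eps)$. Under type $i$, its post-change stretches signal
independently with probability at least $\eps^2/16$. Otherwise
$\zeta\le4D_i/\eps^5+1$. In both cases
$\E_i[((\zeta-\theta)^+)^2]\le C_1(\eps)D_i^2$.

\emph{Identification.} Put $e_{ij}=\P_i\{\tau\ge\theta,d=j\}$, so that
$\sum_{j\ne i}e_{ij}=E_i-F$. Call $j$ \emph{reliable} if $E_j-F\le\eps^3$. For
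reliable $j$, test a block of length $L_j=\lceil D_j/\eps^3\rceil$ as above,
with two changes. Condition $t$ and the simulated history on $\tau\ge t$, and
accept only if also $d=j$. After transfer with tolerance $\eps^2$, the
probability $y_{ij}$ of accepting a block of type $i$ satisfies
\[
  y_{ij}\le\frac{e_{ij}}{1-F},\qquad
  y_{jj}\ge1-\frac{2\eps^3}{1-F}-\eps^2\ge1-\frac\eps4 .
\]

Apply each of these tests to consecutive blocks after $\zeta$. Declare $j$ at
the first $n\ge n_0$ such that its test has accepted at least $(1-\eps/2)n$ of
its first $n$ blocks. Let $\tau^\circ$ be the time of the first declaration,
and $d^\circ$ the declared type. If there is none by $\zeta+\lfloor A\rfloor$,
stop then with an arbitrary decision. On $\{\zeta\ge\theta\}$ the observations
after $\zeta$ are i.i.d.\ of the true type.

Let $\Xi_n$ be binomial with parameters $n\ge4$ and $y\le1-\eps$. Size-biasing
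and Hoeffding's inequality give
\[
  \P\{\Xi_n\ge(1-\tfrac\eps2)n\}\le2y\,\P\{1+\Xi_{n-1}\ge(1-\tfrac\eps2)n\}
  \le2ye^{-\eps^2n/8}.
\]
Choose $n_0=n_0(\eps)\ge4$ so that the sum over $n\ge n_0$ is at most
$\eps^2y$. If $E_i\le1-\eps$, then $y_{ij}\le(E_i-F)/(1-F)\le1-\eps$ for
$j\ne i$. A wrong declaration then has probability at most
$\eps^2\sum_{j\ne i}y_{ij}\le\eps E_i$. Stopping without a declaration forces
$Y>A$ on $\{\zeta\ge\theta\}$, so (c) follows.

If $i$ is reliable, its own test needs more than $n\ge n_0$ blocks with
probability at most $e^{-\eps^2n/8}$. If it is not, then
$\tau^\circ-\zeta\le A\le r_i/\eps^4$. Together with the bound on $\zeta$,
this proves (b). \qed

\subsection{Proof of Lemma \ref{L:cascade}}

Transfer the cascade by Theorem \ref{T:transfer} with a tolerance $\eta'$. No
alarm gains probability, so the coupling exists. We realize it by drawing the
run of the cascade conditionally on $(t,i)$ and on the outcome of
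$\sigma^\flat$. It is then defined jointly with all other variables of the
model $\mm'$. The probability of failure is the total probability lost by the
alarms up to time $N$.

Let $\kappa$ and $H$ serve for both confirmations. An alarm of stage 1 or 2
that has probability $q$ before confirmation loses at most
\[
  \min(Hq^{1+\kappa},\eta')\le Hq\,(\eta')^{\kappa/(1+\kappa)}.
\]
The total loss in these two stages is at most $2H(\eta')^{\kappa/(1+\kappa)}$.
Each time $n_3$ is a multiple of $[\lambda L_*]$ and is determined by a
multiple $n_2\le n_3$ of $[\eps a/c]$. So stage 3 has at most
\[
  1+\frac N{\max([\eps a/c],[\lambda L_*])}
  \le2+\frac1{\eps^2\lambda}+\frac1{\eps^2}
\]
alarms up to time $N$, and each loses at most $\eta'$. It suffices to take
$\eta'$ small in terms of $\eps,\eta,\lambda$. \qed

\subsection{Proof of Lemma \ref{L:windows}}

Under $\P_\infty$, the rule of a retained window raises an alarm with
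probability at most $H(\phi(W)/\vartheta)^{1+\kappa}$. This alarm can precede
$\theta$ only if $\theta>w$. Put $y=(1-p)^{-W}$. Then
$\sum_w\P\{\theta>w\}=Fy/\phi(W)$, so the windows of length $W$ contribute at
most $H\vartheta^{-1-\kappa}Fy\,\phi(W)^\kappa$. If
$(1+1/\kappa)m\lambda\le1$, then
\[
  y^{1/\kappa}\phi(W)\le\phi\bigl((1+1/\kappa)W\bigr)\le(1+1/\kappa)W/L_* .
\]
The sum over the powers of two $W\le m\lambda L_*$ is therefore at most
$C_2(\eps,\eta)\lambda^\kappa F$. \qed

\subsection{Proof of Theorem \ref{T:main}}

Part (b) follows from part (a). By Lemma \ref{L:thin}, it suffices to start
from a strategy $\sigma$ for $\mm_{1-\eps}$ and to show that
$R_i(\sigma')\le(1+O(\eps))R_i(\sigma)$, where all implied constants are
absolute. If $F>1-\eps$, stopping at time zero does this. Otherwise we use the
construction of Section \ref{sec:solution}.

The numbers $C,K,\vartheta,m$ depend only on $\eps$. Choose $\eta$ so that
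\[
  (K/\eps^3+2)\eta\le\vartheta,\qquad2m\eta\le\vartheta,\qquad
  C(K/\eps+2)\eta\le\eps^4 .
\]
Then choose $\lambda$ so that $(m+2)\lambda\le\vartheta$ and Lemma
\ref{L:windows} applies. Finally take $\delta$ small; it depends only on
$\eps$. Below, $(\tau,d)$ and $n_1,n_2,n_3$ refer to the coupled run of the
cascade, and primed quantities refer to $\sigma'$. Call the alarm of $\sigma$
\emph{correct} if $\tau\ge\theta$ and $d=\mu$.

\emph{False alarms.} The rule $\sigma^\flat$ never stops before $\tau$. By
Lemmas \ref{L:net}(a) and \ref{L:windows},
\begin{equation}\label{E:F}
  F'\le(1+2\eps^2+\eps)F.
\end{equation}

\emph{Delay.} Fix $i$ and put $T=(\tau'-\theta)^+$. We have $T\le Y$ if
$\zeta\ge\theta$, and $T\le A$ otherwise. Lemma \ref{L:net} gives
\begin{equation}\label{E:tail}
  \E_i[Y;\,Y>Kr_i]\le Cr_i/K=\eps^2r_i,\qquad
  A\,\P_i\{\zeta<\theta\}\le2\eps aF/c\le2\eps r_i.
\end{equation}
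So $\E_iT\le\E_i\min(T,Kr_i)+3\eps r_i$. We claim that
\begin{equation}\label{E:delay}
  \E_i\min(T,Kr_i)\le\E_i(\tau-\theta)^++O(\eps)r_i.
\end{equation}
An event of probability $O(\vartheta)$ contributes only $O(\eps)r_i$ to the
left side. Also, since $\tau'\le N$, the strategy $\sigma'$ stops no later
than the cascade unless there is a failure. We distinguish three cases.

\emph{Case 1: $r_i\le a/(\eps^2c)$.} Exclude the following four events:
\begin{itemize}
\item a failure;
\item a correct alarm with $\tau-\theta\le Kr_i$ is withdrawn at stage 1;
\item an alarm with $\theta\le n_2\le\theta+Kr_i$ is withdrawn at stage 2;
\item stage 3 is reached and $n_2<\theta\le n_3$.
\end{itemize}
The first has probability at most $\eta$. Given $\theta$, the second and third
each involve at most $K/\eps^3+2$ alarms, so each has probability at most
$\vartheta$. By the lack of memory of $\theta$, the fourth has probability at
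most $F(1-(1-p)^{\lambda L_*})\le\phi(\lambda L_*)\le\vartheta$. Outside these
events, \eqref{E:lags} gives
\[
  \min(T,Kr_i)\le(\tau-\theta)^++\eps r_i
  +\frac{3\eps a}c\,\mathbf 1_{\{\tau<\theta\text{ or }d\ne i\}}.
\]
Indeed, a correct alarm is either confirmed or has $\tau-\theta>Kr_i$. An
incorrect one reaches stage 3 only if $n_3<\theta$ or $n_2>\theta+Kr_i$. Since
$aE_i/c\le r_i$, we obtain \eqref{E:delay}.

\emph{Case 2: $r_i>a/(\eps^2c)$ and $r_i\ge\lambda L_*/\eps$.} By
\eqref{E:lags}, the cascade stops at most $2\eps r_i$ periods after $\tau$.
This gives \eqref{E:delay}.

\emph{Case 3: $a/(\eps^2c)<r_i<\lambda L_*/\eps$.} Take the power of two
$W\in[Kr_i/\vartheta,2Kr_i/\vartheta)$. Then $W\le m\lambda L_*$,
$W/m\le\eps r_i$, and $A\le\eps r_i$. Moreover, the cascade stops at most
$2\lambda L_*$ periods after $\tau$.

Fix $\ell\in[0,Kr_i]$ and condition on $\theta=t\in(w,w+W]$. If $w\ge N$, then
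$T=0$, so suppose that $w<N$. The event $\{T>\ell+2\eps r_i\}$ requires that
$\sigma^\flat$ has not stopped by time $w$. This has probability at most
\[
  S(w)+\bigl[S(w-2\lambda L_*)-S(w)\bigr]+\eta.
\]
If the window is retained and $t+\ell\le w+W$, the event also requires that
its window rule has raised no alarm by time $t+\ell+\eps r_i$. This has
probability at most $\P_{t,i}\{\tau>t+\ell\}/S(w)+2m\eta$. The two
requirements involve disjoint observations, so they are independent. Hence, in
all cases,
\begin{multline*}
  \P_{t,i}\{T>\ell+2\eps r_i\}\le\P_{t,i}\{\tau>t+\ell\}+(2m+1)\eta
  +\bigl[S(w-2\lambda L_*)-S(w)\bigr]\\
  +S(w)\mathbf 1_{\{\text{window not retained}\}}+\mathbf 1_{\{t+\ell>w+W\}}.
\end{multline*}

Now average over $t$. By \eqref{E:near}, the bracket has mean at most
$\phi(W+2\lambda L_*)\le\vartheta$. The next term is at most
$\vartheta\,\P_\infty\{w<\tau\le w+W\}/\phi(W)$, whose mean is at most
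$2\vartheta$ by \eqref{E:near}. The probabilities $\P\{\theta=t\}$ decrease in
$t$, so the last term has mean at most $(Kr_i+1)/W\le2\vartheta$. Thus
\[
  \P_i\{T>\ell+2\eps r_i\}\le\P_i\{\tau-\theta>\ell\}+O(\vartheta).
\]
Integration over $\ell\in[0,Kr_i]$ gives \eqref{E:delay}.

In all three cases we conclude that
\begin{equation}\label{E:D}
  D_i'\le D_i+O(\eps)r_i.
\end{equation}

\emph{Errors.} We show that
\begin{equation}\label{E:E}
  aE_i'\le(1+O(\eps))\,aE_i+\eps cD_i'+2\eps cr_i.
\end{equation}
This is trivial if $a=0$ or $E_i>1-\eps$, so assume otherwise. By Markov's
inequality, $a\,\P_i\{1+T>A\}\le\eps cD_i'$. An error with $1+T\le A$ requires
one of the following events:
\begin{itemize}
\item the alarm of $\sigma$ is not correct;
\item $\zeta<\theta$, or a window rule raises an alarm before $\theta$;
\item the event in Lemma \ref{L:net}(c);
\item the event $\Gamma$ that $\zeta\ge\theta$, $1+T\le A$, and $\sigma'$ is
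  stopped by $\sigma^\flat$ after a correct alarm was withdrawn at stage 1.
\end{itemize}
The first three have total probability at most $(1+O(\eps))E_i$.

On $\Gamma$ we have $Y\ge1+T\ge1+n_2-\tau\ge\eps a/c$. Therefore
$a\,\P_i(\Gamma)\le(c/\eps)\E_i[Y;\Gamma]$. On $\Gamma\cap\{Y\le Kr_i\}$, the
withdrawn alarm satisfies
$0\le\tau-\theta\le\min(A,Kr_i)\le K\min(a/c,r_i)$. Given $\theta$, there are
at most $K/\eps+2$ such alarms at stage 1, and each is raised and withdrawn
with probability at most $\eta$. By \eqref{E:tail} and the Cauchy--Schwarz
inequality,
\[
  \E_i[Y;\Gamma]\le\eps^2r_i+r_i\sqrt{C(K/\eps+2)\eta}\le2\eps^2r_i.
\]
This proves \eqref{E:E}.

Insert \eqref{E:F}, \eqref{E:D}, and \eqref{E:E} into \eqref{E:risk}. Since
$a_0\ge a$ and $cr_i\le R_i(\sigma)$, we obtain
$R_i(\sigma')\le(1+O(\eps))R_i(\sigma)$ for every $i$. Rescaling $\eps$
completes the proof. \qed

\end{document}
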